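# Active-Set Methods for Nonlinear Monotone Complementarity Need Superpolynomially Many Subproblems

Claude

*Autonomous unpublished manuscript*

This paper considers methods that learn about a complementarity problem only by choosing sets of binding constraints and solving the resulting equations exactly. For smooth, strongly monotone nonlinear maps in $n$ variables, with no bound on the condition number, every such method needs $n^{\Omega(\log n)}$ subproblems in the worst case. The method may be randomized and may use the exact values of all variables and multipliers. The same bound holds for the number of rounds when $\exp(\Omega(n^{1/3}))$ subproblems are allowed in each round. The proof extends a recent lower bound for unique sink orientations, where only signs are visible, by a change of scale that keeps the numerical values from betraying the solution. The result does not cover the special cases of affine maps or gradient maps.

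## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and strongly monotone, so that $(y-y')^T(F(y)-F(y'))\ge\mu\|y-y'\|^2$ for some $\mu>0$. The problem is to find $y$ and $z$ with

$$z=F(y);\qquad y,z\ge0;\qquad y^Tz=0. \tag{1}$$

A *pattern* is a vector $u\in\{+1,-1\}^n$. Its *subproblem* is the system of equations

$$z=F(y);\qquad z_i=0\ \text{ if } u_i=+1;\qquad y_i=0\ \text{ if } u_i=-1. \tag{2}$$

Each of (1) and (2) has exactly one solution [4]. Solving (1) amounts to finding a pattern for which the solution of (2) is non-negative.

Lemke [8] reduced strictly convex quadratic programming to a system of the form (1), with $F$ affine and monotone. There (2) is the program in which a chosen set of constraints is imposed as equations and the others are ignored. Theil and van de Panne [16] had proposed to search among these subproblems, and Lemke objected that their search appeared to accumulate a combinatorial amount of data. Principal pivoting [10] and primal-dual active-set methods [5] are later ways of conducting such a search.

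We ask whether monotonicity is enough to remove the objection. Is there any way of choosing subproblems that solves (1) after a number of them polynomial in $n$ alone? Linear programming is now known to admit operation counts polynomial in the dimensions alone (see [14] and the work of OpenAI cited there). We show that for (1) the answer is no.

A *method* works in rounds. In each round it names some patterns and receives the exact solutions of their subproblems. It has no other access to $F$. Between rounds it may use randomization and unlimited computation.

**Theorem.** *Let $\ell\ge1$ be an integer, $m=96^\ell$, and $n\ge32m^3$. There is a probability distribution on finitely many smooth, Lipschitz, strongly monotone maps $F:\mathbb R^n\to\mathbb R^n$ with the following property. Any method that uses fewer than $m^\ell$ rounds, with at most $e^m$ subproblems in each, outputs the solution of (1) with probability at most $e^{-m}$. The Jacobian of each map is the identity near the solution of every subproblem, so derivatives at these points would add no information.*

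Take $\ell$ as large as $n$ permits. Then $m=\Omega(n^{1/3})$ and $m^\ell=n^{\Omega(\log n)}$. In particular, a method that always succeeds solves $n^{\Omega(\log n)}$ subproblems in expectation on some instance.

The closest earlier result is due to Baligács, Disser and Mosis [3]. The signs in the solutions of (2) define a unique sink orientation of the cube [13, 15]. They proved that finding the sink of an abstract orientation of this kind takes $n^{\Omega(\log n)}$ queries, even if it is acyclic. That bound does not apply to a method that sees numbers. Monotonicity ties each numerical answer to the answers at all other patterns, and a single exact real number could encode the entire solution. To our knowledge, no superpolynomial bound was known for numerical answers.

Section 2 replaces $F$ by a finite table of numbers. Section 3 constructs the hard tables and proves the Theorem. Section 4 illustrates the mechanism, and Section 5 discusses sources and limitations.

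## 2. Initial Transformation

The solution of (2) is described by $u$ together with the vector of *values* $a(u)=y+z$. For two pairs $v=(y,z)$ and $v'=(y',z')$, put $[v,v']=y^Tz'+y'^Tz$. If $v(u)$ denotes the pair with pattern $u$ and values $a(u)$, then

$$[v(u),v(u')]=\sum_{i:\,u_i\ne u_i'}a_i(u)a_i(u')=-(y-y')^T(z-z'). \tag{3}$$

A *table* on a finite index set consists of a set of patterns, its *domain*, and a vector $a(u)$ without zero components for each pattern in the domain. We require that the sum (3) be negative for every two distinct patterns in the domain. A table is *full* if its domain contains all patterns.

A table remains a table if its vectors are multiplied by positive numbers. It can also be *padded*: adjoin new indices, allow either sign at each, and put $a_i(u)=u_i$ there.

We need two facts.

**Lemma 1:** *A full table lists the solutions of the subproblems (2) for some smooth, Lipschitz, strongly monotone map $F$ whose Jacobian is the identity near each of these solutions.*

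For the second, fix a pattern $\tau$, positive numbers $p_i$, and a possibly empty family $\mathcal K$ of sets of indices. Say that $u$ *fits* $K$ if $u_i=\tau_i$ for all $i\in K$.

**Lemma 2:** *Suppose that every pattern $u$ in the domain of a table satisfies*

$$\sum_{i\in K:\,u_i\ne\tau_i}p_i\,a_i(u)<0\qquad\text{for all }K\in\mathcal K. \tag{4}$$

*Then the table extends, with (4) preserved, to all patterns that fit no member of $\mathcal K$. In particular, every table extends to a full table.*

### Proof of Lemma 1

We use Minty's change of variables [9]. For two distinct pairs in the table, (3) gives

$$\|\Delta(y+z)\|^2-\|\Delta(y-z)\|^2=4\,\Delta y^T\Delta z>0.$$

Hence the assignment $y+z\mapsto y-z$ is well defined on a finite set and has Lipschitz constant less than 1. This remains true if we make it constant on a sufficiently small ball about each point. Extend it to $\mathbb R^n$ by Kirszbraun's theorem [7], which preserves the Lipschitz constant, and mollify with a smaller radius. We obtain a smooth map $R$, with Lipschitz constant $\rho<1$, which is constant near each original point and has the prescribed value there.

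The map $w\mapsto\frac12(w+R(w))$ is a diffeomorphism with Lipschitz inverse. Define $F$ by

$$F\big(\tfrac12(w+R(w))\big)=\tfrac12(w-R(w)).$$

Then $F$ is smooth and Lipschitz, and on its graph

$$\Delta y^T\Delta z\ge\tfrac14(1-\rho^2)\|\Delta w\|^2\ge\tfrac14(1-\rho^2)\|\Delta y\|^2.$$

The graph contains every pair in the table. Where $R$ is locally constant, the Jacobian of $F$ is the identity. ∎

### Proof of Lemma 2

Let $v_K$ be the pair with pattern $\tau$ whose values are $p_i$ on $K$ and 0 elsewhere. The left side of (4) is $[v(u),v_K]$. List all the $v_K$ and all pairs already in the table. The bracket of two listed pairs is zero if they coincide or are both of the form $v_K$. Otherwise it is negative.

Let $u$ be a new pattern that fits no $K$, and let $\Lambda$ be the subspace of all pairs with pattern $u$. This subspace is its own orthogonal complement with respect to the bracket. We seek $v\in\Lambda$ having negative bracket with every listed pair.

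If there is none, Gordan's theorem of the alternative gives a combination $g$ of listed pairs, with non-negative coefficients not all zero, that is orthogonal to $\Lambda$. Then $g\in\Lambda$, so $[g,g]=0$. Expanding this bracket shows that $g$ involves either a single pair $v(u')$ or only pairs $v_K$.

In the first case $v(u')\in\Lambda$. This is impossible, since $u'\ne u$ and $a(u')$ has no zero component. In the second case each $v_K$ involved lies in $\Lambda$, because these pairs are non-negative. Then $u$ fits $K$, which is also impossible.

Thus the desired $v$ form a non-empty open subset of $\Lambda$. Choose one without zero values, add it to the table, and repeat. ∎

Whenever Lemma 2 is used below, its choices are made by a fixed rule.

## 3. The Construction

### Preliminaries

Fix $n$ and $m$ as in the Theorem. A *schedule* of length $T$ and type $(N,h,q,\pi)$ consists of:

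- independent random variables $\xi_1,\dots,\xi_{Tq}$, each with finitely many values, called *secrets*;
- tables $a^1,\dots,a^T$ on a common set of $N$ indices;
- positive *weights* $c(i,+1)$ and $c(i,-1)$.

These must satisfy three conditions.

**(S1)** The table $a^j$, including its domain, is determined by $\xi_1,\dots,\xi_{jq}$. The weights are determined by all the secrets together.

**(S2)** For every $u$ in the domain of $a^j$, all the *weighted values* $c(i,u_i)a_i^j(u)$ are at most $1/n$, and at least $h$ of them are at most $-1$.

**(S3)** Let $(j-1)q<d\le jq$. For every pattern $u$ there is a *forecast* $\hat a_d(u)$, determined by $\xi_1,\dots,\xi_d$, with the following property. Given any values of $\xi_1,\dots,\xi_{d-1}$, the probability is at least $1-\pi$ that $u$ is in the domain of $a^j$ and $a^j(u)=\hat a_d(u)$.

Condition (S3) limits a method to about one new secret per round. Condition (S2) says that patterns in the domain are far from solving (1). One set of weights must serve all $T$ tables, although no table may depend on later secrets.

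Suppose that schedules of type $(N,h,q,\pi)$ exist for every length, where $m$ divides $N$, $4N\le n$, and $s=h/(24m)$ is a positive integer. We shall construct, for every length $T$, a schedule of type

$$\big(4N,\ \ ms,\ \ mq,\ \ 2\pi+2me^{-s/2}\big). \tag{5}$$

### One Level

The new index set is the disjoint union of $W$ and $X$, with $|W|=N$ and $|X|=3N$. There are *stages* $t=1,\dots,Tm$. The $j$th new table uses stages $(j-1)m+1,\dots,jm$.

**The data.** Choose the following independently.

a. A schedule of length $Tm$ on $W$. Its $t$th table is the *cover* of stage $t$.

b. For each $t$, a schedule of length 1. Its table is the *decoy* of stage $t$.

c. For each $t$, a uniformly random pattern $\tau^t$ on $X$.

d. For each $t$, a uniformly random sequence of disjoint *blocks* $L_1^t,\dots,L_m^t\subset X$, each of size $N/m$.

For $1\le d\le q$, new secret number $(t-1)q+d$ consists of secret number $(t-1)q+d$ from (a) and secret number $d$ of the decoy of stage $t$. When $d=q$, it also includes $\tau^t$ and the blocks of stage $t$.

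Let $P^t$ be the domain of the cover of stage $t$. Extend the cover to a full table $w^t$ by Lemma 2. Multiply the added vectors by a positive constant so small that their weighted values are at most $1/n$ for every outcome of the secrets. This is possible because there are finitely many outcomes.

At stage $t$, an index $i\in X$ is *right* for $u$ if $u_i=\tau_i^t$, and *wrong* otherwise.

**The route of a pattern.** Fix $j$. A pattern $u$ enters the first stage of table $j$ with the set $U=X$ and the counter $r=m$. At stage $t$, call block $k$ *near* if $L_k^t\cap U$ contains fewer than $s$ wrong indices.

- If none of blocks $1,\dots,r$ is near, $u$ *stops* at stage $t$. It is then *quiet* if $u_W\in P^t$, and *loud* otherwise.
- Otherwise let $k$ be the first near block. We say that $u$ *passes with key $k$*. The indices of $L_1^t,\dots,L_k^t$ are removed from $U$, the counter is decreased by $k-1$, and $u$ goes on to the next stage.

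The domain of the new table consists of the patterns that stop at one of its $m$ stages. The counter is always at least 1. Hence fewer than $2m$ blocks are ever removed, and always $|U|\ge N$.

**Completing the decoy.** Fix $t$, a set $U\subset X$ with $|U|\ge N$, and $1\le r\le m$. Place the decoy of stage $t$ on the first $N$ indices of $U$. Pad it to all of $U$, giving weight $1/n$ to both signs of each added index. Denote its weights by $c^t$. Condition (S2) still holds.

Call a pattern in its domain *typical* if each of blocks $1,\dots,r$ contains at least $s$ wrong indices of $U$ with weighted value at most $-1$. Retain only the typical patterns. Put

$$p_i=c^t(i,-\tau_i^t).$$

Let $\mathcal K$ consist of all sets obtained from some $L_k^t\cap U$, with $k\le r$, by deleting fewer than $s$ indices.

For a typical pattern, the terms of (4) are weighted values. At least one is at most $-1$. The others number fewer than $n$ and are at most $1/n$ each. So (4) holds.

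Lemma 2 now gives a table $g=g^{t,U,r}$, defined on all patterns on $U$ for which none of the first $r$ blocks is near. It satisfies (4), and it agrees with the padded decoy on the typical patterns.

**The scales.** Choose a constant $C\ge n$ such that, for all outcomes and all $t,U,r$:

- all values of $w^t$ and $g$ have absolute value at most $C$;
- $1/C\le p_i\le C$;
- the sums (3) for distinct patterns in $w^t$, and the sums (4) for $g$, are at most $-1/C$.

Working backward from $t=Tm$, where the empty product is 1, define

$$B_t=\prod_{t'>t}\gamma_{t'}^{\,m+1},\qquad \gamma_t=C^{11}B_t^5 .$$

Define $B_0$ by the same product, and put $\theta=1/B_0$. None of these numbers depends on the secrets.

For $i\in X$, let

$$\Gamma_t(i)=\begin{cases}\gamma_t^{\,m+2-k}&\text{if } i\in L_k^t,\\ \gamma_t&\text{if $i$ lies in no block of stage $t$.}\end{cases}$$

For $\sigma=\pm1$, define

$$D_1(i,\sigma)=1,\qquad D_{t+1}(i,\sigma)=D_t(i,\sigma)\,\Gamma_t(i)^{\sigma\tau_i^t}. \tag{6}$$

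Thus $D_t$ depends only on stages before $t$, and $D_t(i,+1)D_t(i,-1)=1$. For $t'>t$, the ratio $D_{t'}/D_{t+1}$ lies between $1/B_t$ and $B_t$.

**The values.** Let $u$ be in the domain of table $j$. On $W$ its values are $w^t(u_W)$, where $t$ is the stage at which it stops.

An index $i\in X$ receives its value at the stage $t$ where it is removed from $U$, or at the stopping stage if it is never removed. The value is

$$a_i(u)=b_i\,D_t(i,u_i)/\theta, \tag{7}$$

where $b_i$ is given by one of three rules. In them, $p$ and $g$ belong to the $U$ and $r$ with which $u$ enters stage $t$.

(i) If $u$ passes stage $t$ with key $k$, and $i$ is a right index of $L_k^t$, then $b_i=\Gamma_t(i)\,p_i/(C^2B_t)$.

(ii) If $u$ stops quiet at stage $t$, then $b_i=\theta^2g_i(u_U)/C^4$.

(iii) In all other cases, $b_i=+1$ if $i$ is right and $b_i=-1$ if $i$ is wrong.

**The weights.** On $W$ use the weights of the schedule (a). On $X$ put

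$$c(i,\sigma)=\theta/D_{Tm+1}(i,\sigma).$$

This completes the construction. Table $j$ uses no data from stages after $jm$, so (S1) holds.

### Proof of the Theorem

The following three lemmas show that the construction is a schedule of type (5).

**Lemma 3:** *For each $j$, the values defined above form a table.*

**Lemma 4:** *Condition (S2) holds with $ms$ in place of $h$.*

**Lemma 5:** *Condition (S3) holds with $mq$ in place of $q$ and $2\pi+2me^{-s/2}$ in place of $\pi$.*

We first deduce the Theorem from them. Put

$$h_0=8\cdot24^\ell m^2,\qquad N_0=4h_0 .$$

To start the induction, let each secret $\xi_j$ be a uniformly random pattern on $N_0$ indices. Put $a_i^j(u)=-1$ where $u$ differs from $\xi_j$, and $a_i^j(u)=1/n$ elsewhere. The domain consists of the patterns that differ from $\xi_j$ in at least $h_0$ places. All weights are 1, and the same formula serves as the forecast. By Hoeffding's inequality [6], this gives schedules of every length, of type $(N_0,h_0,1,e^{-N_0/8})$.

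Apply (5) $\ell$ times. Each application multiplies $N$ by 4 and divides $h$ by 24. In each, $s$ is an integer and $s\ge8m$. We obtain a schedule of length 1 with

$$N=32m^3,\qquad h=8m^2,\qquad q=m^\ell,\qquad \pi\le2^\ell(1+2m)e^{-4m}\le3m^2e^{-4m}.$$

Pad its table and its forecasts to $n$ indices, and call the resulting domain $P$. Extend to a full table by Lemma 2 and obtain $F$ from Lemma 1. By (S2), no pattern in $P$ solves (1).

Consider a method using fewer than $q$ rounds, and fix its random choices. Its output $y$ determines a pattern, with $u_i=+1$ exactly when $y_i>0$. Count this pattern as a query in one further round. If the output is correct, the pattern lies outside $P$.

Run the method a second time, answering each query $u$ of round $d$ with the forecast $\hat a_d(u)$. Halt this run if it exceeds the permitted number of rounds or queries. Its queries in round $d$ depend only on $\xi_1,\dots,\xi_{d-1}$. By (S3), all its queries lie in $P$ and receive their true answers, except with probability at most

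$$q\,e^m\pi\le3m^{\ell+2}e^{-3m}\le e^{-m}.$$

Outside this event the two runs coincide, and the method fails. This proves the Theorem. ∎

### Proof of Lemma 3

No value is zero. Let $u\ne u'$ be in the domain, and let $t$ be the first stage that they do not both pass with the same key. They enter stage $t$ with the same $U$ and $r$.

Each index of $X\setminus U$ was removed at the same earlier stage for both patterns. If they differ there, one is right and has a positive value, while the other is wrong and has a negative value. Such an index contributes a negative term to (3).

It therefore suffices to show that the part of (3) belonging to $W\cup U$ is negative whenever the patterns differ on $W\cup U$.

For $i\in U$, write the two values as $\bar b_iD_t(i,u_i)/\theta$ and $\bar b_i'D_t(i,u_i')/\theta$. If $u_i\ne u_i'$, the corresponding term of (3) is $\bar b_i\bar b_i'/\theta^2$. Abbreviate $B=B_t$ and $\gamma=\gamma_t$. With right and wrong referring to stage $t$, we have for either pattern

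$$|\bar b_i|\le B^2\,\Gamma_t(i)\ \text{ if $i$ is right};\qquad |\bar b_i|\le B^2\ \text{ if $i$ is wrong}. \tag{8}$$

For a value assigned at stage $t$, this follows directly from (i)–(iii). For one assigned at a stage $t'>t$, we have $|b_i|\le\gamma_{t'}^{m+1}\le B$ and $\bar b_i=b_iD_{t'}(i,u_i)/D_t(i,u_i)$, so (8) follows from (6).

The terms belonging to $W$ always total at most $nC^2\le C^3$. Up to interchanging $u$ and $u'$, there are three cases.

*Case I: Both patterns stop at stage $t$.* Both use the table $w^t$ on $W$.

If both are loud, every term from $U$ is negative by (iii). If both are quiet, the terms from $U$ total a positive multiple of the sum (3) for $g$. In either event, each of $W$ and $U$ contributes a negative amount if the patterns differ on it, and zero otherwise.

If one is quiet and the other loud, then $u_W\ne u_W'$, so $W$ contributes at most $-1/C$. By (ii) and (iii), $U$ contributes at most $nC^{-3}\le C^{-2}$. The total is negative.

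In the remaining cases $u$ passes with key $k$. Put $G=\gamma^{m+2-k}$. Then $G\ge\gamma$, and $\Gamma_t(i)\le G/\gamma$ outside the first $k$ blocks.

*Case II: $u'$ stops loud at stage $t$, or passes with a key greater than $k$.* In the first $k$ blocks, both patterns have positive values at right indices and negative values at wrong ones. All terms from these blocks are therefore negative.

In $L_k^t\cap U$, the pattern $u'$ has at least $s$ wrong indices and $u$ has fewer. Some index there is thus right for $u$ and wrong for $u'$. At that index, (i) and (iii) give

$$\bar b_i\bar b_i'\le-\frac{G}{C^3B}.$$

At an index outside the first $k$ blocks where the patterns differ, one is right and the other wrong. So (8) gives $|\bar b_i\bar b_i'|\le B^4G/\gamma$. Since $\theta\le1$, the total multiplied by $\theta^2$ is at most

$$-\frac{G}{C^3B}+\frac{CB^4G}{\gamma}+C^3\ \le\ -\frac{G}{C^3B}+\frac{2G}{C^8B}\ <0.$$

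*Case III: $u'$ stops quiet at stage $t$.* Let $K$ be the set of indices in $L_k^t\cap U$ that are right for $u$. Then $K\in\mathcal K$. By (i), (ii) and (4), the terms belonging to $K$ total

$$\frac{G}{C^6B}\sum_{i\in K:\,u_i'\ne\tau_i^t}p_i\,g_i(u_U')\ \le\ -\frac{G}{C^7B}.$$

At every other index of $U$ we have $|\bar b_i|\le B^2G/\gamma$. This follows from (iii) within the first $k$ blocks, and from (8) outside them. Also $|\bar b_i'|\le\theta^2C^{-3}$. Hence the total is at most

$$-\frac{G}{C^7B}+\frac{B^2G}{\gamma}+C^3\ \le\ -\frac{G}{C^7B}+\frac{2G}{C^8B^3}\ <0.\qquad∎$$

### Proof of Lemma 4

All weighted values on $W$ are at most $1/n$, by the choice of $w^t$.

The weighted form of (7) is $b_iD_t(i,u_i)/D_{Tm+1}(i,u_i)$. Up to a factor between $1/B_t$ and $B_t$, this equals $b_i/\Gamma_t(i)$ at a right index and $b_i\Gamma_t(i)$ at a wrong one. It follows that the weighted value is:

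- at most $p_i/C^2\le1/n$ under rule (i);
- at most $\theta^2C^{-3}B_0\le1/n$ under rule (ii);
- at most $B_t/\gamma_t\le1/n$ at a right index under rule (iii);
- at most $-\gamma_t/B_t\le-1$ at a wrong index under rule (iii).

A quiet pattern has $u_W\in P^t$. It therefore has at least $h\ge ms$ weighted values at most $-1$ on $W$.

Suppose that a loud pattern stops with counter $r$. At earlier stages exactly $m-r$ blocks that were not near were removed, and at the stopping stage $r$ further blocks are not near. Each of these $m$ blocks supplies at least $s$ wrong indices governed by rule (iii). No index is counted twice, since only members of the current set $U$ are counted. This gives $ms$ weighted values at most $-1$. ∎

### Proof of Lemma 5

Consider new secret number $(t-1)q+d$, where $1\le d\le q$ and stage $t$ belongs to table $j$. Fix all earlier secrets and a pattern $u$. They determine $D_t$, the route of $u$ before stage $t$, and all values assigned along that part of the route.

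If $u$ stops before stage $t$, it is in the domain and its vector is already determined. Use that vector as the forecast.

Otherwise $u$ enters stage $t$ with known $U$ and $r$. Forecast that it stops quiet there. On $X\setminus U$ use the values already assigned. On $W$ use forecast number $(t-1)q+d$ of the schedule (a). On $U$ use (7) and rule (ii), with the padded $d$th forecast of the decoy in place of $g$. This vector depends on no later secret.

By (S3) and independence, the following both hold, except with conditional probability at most $2\pi$:

- $u_W$ lies in $P^t$, and the cover has its forecast value there;
- $u_U$ lies in the domain of the padded decoy, which has its forecast value there.

Fix any outcome of the decoy's secrets for which $u_U$ is in its domain. There is then a set $H\subset U$ of $h$ indices with weighted value at most $-1$. The blocks and $\tau^t$ are independent of everything fixed so far.

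For each $k$, the number $|H\cap L_k^t|$ is hypergeometric with mean $h/(3m)=8s$. The Chernoff bound, which is valid for sampling without replacement [6], shows that it is below $4s$ with probability at most $e^{-s}$. Each index is wrong independently with probability $\frac12$. So among $4s$ indices, fewer than $s$ are wrong with probability at most $e^{-s/2}$. Thus $u_U$ is typical except with probability at most $2me^{-s/2}$.

If $u_U$ is typical, none of the first $r$ blocks is near, and $g(u_U)$ is the value of the padded decoy. Together with the two events above, this shows that $u$ stops quiet at stage $t$ and has exactly the forecast values. ∎

## 4. An Example

The following full table on two indices shows why the scale must change. Index 1 plays the part of $W$, and index 2 that of $X$.

| pattern | $a_1$ | $a_2$ | role |
|---|---|---|---|
| $(-,-)$ | $-1$ | $-0.001$ | quiet |
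| $(+,-)$ | $0.5$ | $-10$ | loud |
| $(+,+)$ | $-1$ | $2000$ | passed, with a new cover |
| $(-,+)$ | $0.5$ | $2000$ | solution |

The first and third rows give contradictory advice about index 1, which contributes $+1$ to the sum (3). The small value $-0.001$ and the large value $2000$ together contribute $-2$, and so restore monotonicity. The other five sums are also negative.

The first three rows satisfy (S2), with $n=2$ and $h=1$, for the weights

$$c(1,\pm1)=1,\qquad c(2,-1)=\tfrac1{10},\qquad c(2,+1)=\tfrac1{4000}.$$

The second and third rows cannot both satisfy (S2) if the two weights of index 2 are equal. The weights must therefore be tilted according to the sign that opens the next stage. If the quiet values reflected this tilt, they would disclose that sign.

In Section 3 the tilt of stage $t$ enters only through $D_{t+1}$, while its quiet values use $D_t$. All later tilts together are so much smaller that they cannot undo it.

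## 5. Discussion

Several ideas are borrowed. From Baligács, Disser and Mosis [3] we take the random blocks, the threshold for nearness, the routing by the first near block, and the exchange of a constant fraction of the negative components for a polynomial factor in time. Their work builds on the face replacements of Schurr and Szabó [12]. Comparing a run with a forecast run, one secret per round, follows the style of Nemirovski's parallel lower bound [11]. Widely separated scales also underlie the lower bound for log-barrier methods in [1].

The additions here are those needed for numerical answers. The cover supplies the negative values required by (S2), so that the decoy can be almost invisible in the final weights. The graded change of scale (6) lets one block outweigh all conflicts with later stages. Lemma 2 fills in the remaining patterns, and takes the place of the combinatorial repair of orientations in [3].

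If the sum (3) is negative, some index where the patterns differ has values of opposite sign. This is the condition that characterizes unique sink orientations [15]. The Theorem therefore also gives the bound of [3] for general unique sink orientations, in a form that allows $\exp(\Omega(n^{1/3}))$ queries per round. We do not claim that our orientations are acyclic, as theirs are.

The bound differs in kind from that of Bach, Disser, Huiberts and Mosis [2], who force a long path for an active-set method that maximizes a convex function. Here a method may jump to any pattern, and the obstacle is a lack of information.

Three limits should be noted.

1. The condition numbers of the hard maps are enormous. The Theorem does not exclude bounds that depend on conditioning or on the length of the data.
2. A method may not evaluate $F$ at arbitrary points or solve barrier problems.
3. The hard maps are not required to be affine or to be gradients. We have not settled the corresponding question for the minimization of a general convex function.

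For the quadratic programs of [8] and [16], the conclusion concerns what a proof can use. Any bound polynomial in $n$ alone for a search among subproblems must draw on more than the monotonicity relation (3) between their solutions.

## References

1. Allamigeon, X., P. Benchimol, S. Gaubert and M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018).
2. Bach, E., Y. Disser, S. Huiberts and N. Mosis, "An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming," arXiv:2507.16648.
3. Baligács, J., Y. Disser and N. Mosis, "Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time," arXiv:2612.37748 (2026).
4. Facchinei, F. and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).
5. Hintermüller, M., K. Ito and K. Kunisch, "The Primal-Dual Active Set Strategy as a Semismooth Newton Method," *SIAM Journal on Optimization*, Vol. 13 (2002).
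6. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, Vol. 58 (1963).
7. Kirszbraun, M. D., "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, Vol. 22 (1934).
8. Lemke, C. E., "A Method of Solution for Quadratic Programs," *Management Science*, Vol. 8 (1962).
9. Minty, G. J., "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, Vol. 29 (1962).
10. Murty, K. G., "Note on a Bard-Type Scheme for Solving the Complementarity Problem," *Opsearch*, Vol. 11 (1974).
11. Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, Vol. 10 (1994).
12. Schurr, I. and T. Szabó, "Finding the Sink Takes Some Time," *Discrete and Computational Geometry*, Vol. 31 (2004).
13. Stickney, A. and L. Watson, "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem," *Mathematics of Operations Research*, Vol. 3 (1978).
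14. "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390 (2026).
15. Szabó, T. and E. Welzl, "Unique Sink Orientations of Cubes," Proc. 42nd IEEE Symposium on Foundations of Computer Science (2001).
16. Theil, H. and C. van de Panne, "Quadratic Programming as an Extension of Classical Quadratic Maximization," *Management Science*, Vol. 7 (1960).
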